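# Stochastic Compositional Optimization under Compositional Constraints: Zero Violation with O(1/ε) Samples for Almost Every Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs whose objective and constraints are nonlinear functions of expectations. Thomdapu, Harshvardhan and Rajawat showed that $O(\epsilon^{-4})$ samples give an expected optimality gap of $\epsilon$ with zero expected constraint violation. Later methods reach the worst-case order $\epsilon^{-2}$ for related criteria. We show that this order is needed only on exceptional instances. We give one algorithm that has zero expected violation, uses $O(\epsilon^{-2})$ samples on every problem, and uses $O(\epsilon^{-1})$ samples on almost every problem. Here "almost every" means that any problem in the class has this property after Lebesgue-almost every change of the linear part of its objective and of its constraint levels. Neither strong convexity nor smoothness of the inner functions is required. Under a random perturbation, the constant is polynomial in the dimension. Matching lower bounds show that the exponents are optimal.

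## I. Introduction

The subject of this paper is the convex program

$$
\begin{aligned}
F^\star=\min_{x\in\mathcal X}\ &F(x):=\mathbb E_\zeta\big[f(\mathbb E_\xi[g(x;\xi)];\zeta)\big]\\
\text{s.t. }\ &L_j(x):=\mathbb E_\psi\big[\ell_j(\mathbb E_\phi[h(x;\phi)];\psi)\big]\le0,\qquad 1\le j\le J,
\end{aligned}\tag{$\mathcal P$}
$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex and the functions are accessed through samples. The inner maps $g,h$ may be nonsmooth. The outer functions $f,\ell_j$ are smooth but may be nonconvex. Only the compositions are assumed convex.

Thomdapu, Harshvardhan and Rajawat [1] seek a random output $\hat x$ such that

$$
\mathbb E F(\hat x)-F^\star\le\epsilon,\qquad \max_j\mathbb E L_j(\hat x)\le0. \tag{1}
$$

The second condition is called *zero constraint violation*. Their Theorem 2 achieves (1) with $\epsilon=O(T^{-1/4})$ after $T$ oracle calls.

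Their method tightens the constraints by a margin $\theta$ that covers the error of the solver. Tightening raises the optimal value by at least $\theta\|\lambda^\star\|_1$, where $\lambda^\star$ is a multiplier. Constraint values can be learned only to accuracy $T^{-1/2}$, so a margin that covers the error cannot lead to a better rate than $T^{-1/2}$.

Criterion (1), however, requires the margin to cover only the *bias* of the solver. We remove this bias by feedback, after which a margin $\theta=O(1/T)$ suffices on every instance. The contributions are as follows.

- We give an algorithm with zero violation and gap $O(T^{-1/2})$ on every instance. Its gap is $O(1/T)$ whenever the optimal value has a linear expansion with quadratic remainder under perturbation of the problem. It needs no knowledge of this expansion (Theorem 1).
- We prove that the expansion holds for almost every perturbation of every instance, with an explicit bound on its constant (Theorem 2).
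- We prove that the exponents are optimal and that the exceptional instances cannot be removed (Theorem 3).

The fast rate concerns criterion (1). Theorem 3 shows that it is unattainable if $\mathbb EL_j(\hat x)$ is replaced by $\mathbb E[L_j(\hat x)]_+$.

### A. Related Work

Wang, Fang and Liu [2] obtained the rate $T^{-1/4}$ without functional constraints. Zhang and Lan [3] obtained $T^{-1/2}$ when the layers are convex and suitably monotone. Under such layerwise conditions, Yang, You, Zhang and Fang [4] proved the rate $T^{-1/2}$ for both the gap and the infeasibility in $(\mathcal P)$. This is the closest result and the best published rate known to us.

For constraints without composition, Akhtar, Bedi and Rajawat [5] obtained zero violation at rate $T^{-1/2}$ by tightening. Boob, Deng and Lan [6] obtained $O(1/\epsilon)$ complexity for strongly convex problems with exact constraint values, and $O(1/\epsilon^2)$ with sampled values. The $O(1/\epsilon)$ compositional bounds in [3], [7], [8] require strong convexity or a similar condition and do not cover sampled constraints.

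| Method | Problems | Gap | Zero violation |
|---|---|---|---|
| [1] | convex compositions | $T^{-1/4}$ | yes |
| [5] | no composition | $T^{-1/2}$ | yes |
| [4] | convex, monotone layers | $T^{-1/2}$ | no |
| This paper | convex compositions | $T^{-1/2}$ always, $T^{-1}$ almost everywhere | yes |

Several ingredients come from earlier work.

- The innermost loop uses Cutkosky's anytime averaging [9] and corrected tracking of the inner map, as in [10]. Dahan and Levy [11] showed that such a combination has squared tracking error $O(1/t)$.
- Adapting to unknown growth by shrinking balls is due to Juditsky and Nesterov [12].
- The feedback loop is modeled on re-solving in revenue management and online linear programming [13], [14]. Here the sample sizes decay more slowly than the weights, which avoids a logarithmic loss.
- Generic regularity under perturbations goes back to Spingarn and Rockafellar [15]. The qualitative part of Theorem 2 is in essence Mignot's differentiability theorem for monotone maps [16]. Our quantitative proof uses Minty's parametrization, in the spirit of [17].
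- The lower bounds adapt constrained risk inequalities [18] and Le Cam's principle that superefficiency is confined to null sets.

Sec. II gives two examples. Sec. III states the algorithm and the results, and Sec. IV concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_A$ for projection onto $A$, and $B(z,R)$ for a closed ball. Set $L=(L_1,\dots,L_J)$ and $L_0=F$. We stack the inner maps as $c=(g,h)$, with sample $\xi$, and regard $\ell_0=f,\ell_1,\dots,\ell_J$ as functions of the stacked variable, with sample $\psi$. Their means are $\bar c$ and $\bar\ell_j$, so $L_j=\bar\ell_j\circ\bar c$. From Sec. III on, $O(\cdot)$ hides only absolute constants in formal statements and proofs.

## II. Motivating Examples

### A. An unknown threshold

Consider minimizing $x^2/2$ subject to $x\ge\mu$, where $\mu>0$ is observed with unit-variance noise. Adding a margin $T^{-1/2}$ to the sample mean costs about $\mu T^{-1/2}$. The sample mean itself has zero violation and expected gap $1/(2T)$. The task is to reproduce this behavior for nonsmooth problems, where no unbiased estimate of the solution is available.

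### B. Fair classification

One formulation in [1] minimizes a ridge-regularized logistic loss under bounds on hinge relaxations of the risk difference between two groups. The constraints involve ratios of expectations and have nonsmooth inner maps. The objective is strongly convex. Under the assumptions below, Theorems 1 and 2(iii) give the rate $1/T$ for almost every strictly feasible vector of fairness tolerances, with no change to the objective.

## III. Compositional Re-solving Method

### A. Algorithm

We use the normalized units of Sec. III-B, in which $0\in\mathcal X$, the diameter of $\mathcal X$ is at most $1$, and the Slater margin is $\sigma_0$. For a level $b\in\mathbb R^J$, put

$$
\rho=4/\sigma_0,\qquad \nu_b(x)=\max_{1\le j\le J}[L_j(x)-b_j]_+,\qquad \Phi_b=F+\rho\nu_b .
$$

**Estimators.** Each occurrence of $\xi$, $\psi$ or $U\sim\mathrm{Unif}[0,1]$ is a fresh draw, shared across the index $j$. Define

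$$
\begin{aligned}
\delta c(z,x)&=\nabla c(z+U(x-z);\xi)^{\mathsf T}(x-z),\\
D_j(z,x;w,y)&=\big\langle\nabla\ell_j(w+U(y-w);\psi),\,\delta c(z,x)\big\rangle .
\end{aligned}
$$

- $\mathrm{Value}(x,N)$ forms the mean $y$ of $N$ samples $c(x;\xi)$. It returns the mean of $N$ samples $(\ell_j(y;\psi))_{j=1}^J$.
- $\mathrm{Diff}(z,x,N)$ forms the means $w$ and $y$ of $N$ inner samples at $z$ and at $x$. It returns the mean of $N$ samples $(D_j(z,x;w,y))_{j=0}^J$.

**Local$(z,R,q,N)$.** This routine approximately minimizes $\Phi_b$ on $A=\mathcal X\cap B(z,R)$, where $b=L(z)-q$. It never needs $b$ itself, because it uses only differences of function values. Its error is therefore proportional to $R$.

Let $\tilde\ell_0=\ell_0/(1+\rho)$ and $\tilde\ell_j=(\ell_0+\rho\ell_j)/(1+\rho)$ for $j\ge1$. Define $\tilde L_j$ and $\tilde D_j$ from these outer functions. Set $o_0=0$ and $o_j=\rho q_j/(1+\rho)$, and then replace every $o_j$ by $\max\{o_j-\max_i o_i,\,-2R\}$.

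Start from $u_1=z$ and any point $\pi_1$ of the probability simplex $\Sigma$ on $\{0,\dots,J\}$. For $t=1,\dots,N$, compute

$$
\begin{aligned}
x_t&=\tfrac1t\textstyle\sum_{i\le t}u_i,\qquad w_t=(1-\tfrac1t)w_{t-1}+\tfrac1t c(z;\xi),\\
y_t&=(1-\tfrac1t)\big(y_{t-1}+\delta c(x_{t-1},x_t)\big)+\tfrac1t c(x_t;\xi),\\
d_{j,t}&=\nabla c(x_t;\xi)\nabla\tilde\ell_j(y_t;\psi),\\
Q_{j,t}&=o_j+\tilde D_j(z,x_t;w_t,y_t)+\langle d_{j,t},u_t-x_t\rangle,\\
u_{t+1}&=\Pi_A\Big(u_t-\tfrac R{\sqrt N}\textstyle\sum_j\pi_{j,t}d_{j,t}\Big),\qquad
\pi_{t+1}=\Pi_\Sigma\Big(\pi_t+\tfrac{Q_t}{R\sqrt{JN}}\Big).
\end{aligned}
$$

Terms with coefficient zero are omitted at $t=1$. Return $x_N$. The projections use no oracle calls.

**Stage$(z,R,q,N)$.** Run Local four times independently. For each resulting candidate $x$, let $\hat\Delta(x)$ be the coordinatewise median of three independent copies of $\mathrm{Diff}(z,x,N)$. Choose the candidate $z'$ that minimizes

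$$\hat\Delta_0(x)+\rho\max_{j\ge1}[q_j+\hat\Delta_j(x)]_+ .$$

Return $z'$ and $q'=q+(\hat\Delta_j(z'))_{j\ge1}$.

**Solve$(b,N)$.** Let $I\ge0$ be the least integer with $2^{-I}\le\sqrt{J/N}$. Set $z_0=0$. Let $q_0$ be the coordinatewise median of three independent copies of $\mathrm{Value}(z_0,N)-b$. For $l=0,\dots,I$, put $R_l=2^{-l}$ and $m_l=\min\{l+1,I-l+1\}$, and compute

$$(z_{l+1},q_{l+1})=\mathrm{Stage}\big(z_l,R_l,q_l,\lceil N/m_l^2\rceil\big).$$

Return the point $x=z_{I+1}$ and the slack $r=[-q_{I+1}]_+$.

The outer loop measures how far the realized level $L(x)+r$ is from the requested level $b$. The next round has half the weight and requests twice the opposite deviation.

> **Algorithm 1.** Input: $N$ and a margin $\theta$.
>
> 1. Set $b_0=-\theta\mathbf 1$, $K=\lceil\log_2N\rceil$ and $N_k=\lceil(2/3)^kN\rceil$.
> 2. For $k=0,\dots,K$:
>    - compute $(x_k,r_k)=\mathrm{Solve}(b_k,N_k)$;
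>    - compute $b^+_{k+1}=2\big(b_k-r_k-\mathrm{Value}(x_k,N_k)\big)$;
>    - obtain $b_{k+1}$ by clipping each coordinate of $b^+_{k+1}$ to $[-\sigma_0/2,\sigma_0/2]$.
> 3. Output $\hat x=\sum_{k=0}^K2^{-k}x_k\big/\sum_{k=0}^K2^{-k}$.

### B. Assumptions

Rescaling first $x$, then the inner variable, and finally all outer functions by a common factor makes every upper bound below equal to $1$. We also translate so that $0\in\mathcal X$.

**A1.** Each oracle call uses an independent sample. An inner call returns $c(x;\xi)$ and $\nabla c(x;\xi)$. An outer call returns $\nabla\ell_j(y;\psi)$ for $j\ge0$ and $\ell_j(y;\psi)$ for $j\ge1$.

**A2.** The set $\mathcal X$ is compact and convex with diameter at most $1$, and $L_0,\dots,L_J$ are convex on it. For a known $\sigma_0>0$, some unknown $\tilde x\in\mathcal X$ satisfies $L(\tilde x)\le-\sigma_0\mathbf 1$.

**A3.** With $\nabla\bar c=\mathbb E\nabla c$, the vector $\nabla\bar c(x)\nabla\bar\ell_j(\bar c(x))$ is a subgradient of $L_j$ at $x$. Moreover,

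$$\bar c(x)-\bar c(z)=\int_0^1\nabla\bar c(z+u(x-z))^{\mathsf T}(x-z)\,du\qquad(x,z\in\mathcal X).\tag{2}$$

**A4.** $\mathbb E\|\nabla c(x;\xi)\|^2\le1$ and $\mathbb E\|c(x;\xi)-\bar c(x)\|^2\le1$.

**A5.** The outer functions are continuously differentiable, $\mathbb E\|\nabla\ell_j(y;\psi)\|^2\le1$, and $\nabla\bar\ell_j=\mathbb E\nabla\ell_j$ is $1$-Lipschitz.

**A6.** $\mathbb E[\ell_j(\bar c(x);\psi)^2]\le1$ for $j\ge1$.

These are the conditions of [1], which also needs $\sigma_0$ to obtain zero violation, with two differences. Smoothness is required only of the mean outer functions. Identity (2), which [1] does not state, makes precise the sense in which $\nabla c$ is a derivative. It holds for continuously differentiable components, and for convex or concave components with any choice of sub- or supergradients.

It follows that $\bar c$, $\bar\ell_j$ and $L_j$ are $1$-Lipschitz and that $\sigma_0\le1$. A saddle point $(x^\star,\lambda^\star)$ of the Lagrangian exists, and evaluating the Lagrangian at $\tilde x$ gives $\|\lambda^\star\|_1\le1/\sigma_0$.

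### C. Rate of Convergence

Let $\mathcal P(a,b)$ be the perturbed problem with optimal value

$$V(a,b)=\min\{F(x)-\langle a,x\rangle:\ x\in\mathcal X,\ L(x)\le b\}.$$

It again has the form $(\mathcal P)$, as one sees by appending $x$ to the inner map.

**Definition.** For $1<p\le2$, problem $(\mathcal P)$ is *$(\kappa,p)$-regular* if some saddle point satisfies

$$\big|V(a,b)-F^\star+\langle a,x^\star\rangle+\langle\lambda^\star,b\rangle\big|\le\kappa s^p\quad\text{whenever }\ \|a\|,\|b\|_\infty\le s\le\sigma_0/2.\tag{3}$$

We write $\bar\kappa=\kappa+12/\sigma_0^2$.

**Theorem 1 (Rate of convergence).** *There are absolute constants $c_0,c_1,c_2$ such that the following holds under A1–A6. Let $T\ge c_2J/\sigma_0^2$, $N=\lfloor T/c_1\rfloor$ and $\theta=c_0J/(\sigma_0N)$. Then Algorithm 1 makes at most $T$ oracle calls, and its output has these properties.*

*(a) $\max_{1\le j\le J}\mathbb EL_j(\hat x)\le0$.*

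*(b) $\mathbb E|F(\hat x)-F^\star|=O(\sigma_0^{-1}\sqrt{J/T})$ and $\mathbb E\nu_0(\hat x)=O(\sqrt{J/T})$.*

*(c) If $(\mathcal P)$ is $(\kappa,2)$-regular, then*

$$\mathbb EF(\hat x)-F^\star\le O\Big(\frac{J\,\bar\kappa\log^3\bar\kappa}{\sigma_0^2\,T}\Big),\qquad \mathbb E\|\hat x-x^\star\|^2=O\Big(\frac{J\,\bar\kappa^2\log^3\bar\kappa}{\sigma_0^2\,T}\Big).$$

*(d) If $(\mathcal P)$ is $(\kappa,p)$-regular with $1<p<2$, then*

$$\mathbb EF(\hat x)-F^\star\le O\Big(\bar\kappa\Big(\frac{J\log^3T}{\sigma_0^2\,T}\Big)^{p/2}\Big).$$

The algorithm uses neither $\kappa$ nor $p$. Part (b) is the usual worst-case order. The improvement lies in (c) and (d), which hold together with (a).

### D. Almost Every Problem Is Regular

**Theorem 2 (Generic regularity).** *Let $(\mathcal P)$ satisfy A1–A6, and let $0<\delta<1$.*

*(i) For Lebesgue-almost every $(a,b)$ such that $\mathcal P(a,b)$ is strictly feasible, $\mathcal P(a,b)$ is $(\kappa,2)$-regular for some finite $\kappa$.*

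*(ii) Let $(a,b)$ be uniform on an axis-parallel cube of side $\gamma$ inside $\{\|a\|\le1,\ \|b\|_\infty\le\sigma_0/2\}$. With probability at least $1-\delta$, the problem $\mathcal P(a,b)$, with margin $\sigma_0/2$, is $(\kappa,2)$-regular for*

$$\kappa=O\Big(\frac{nJ(n+J^2)}{\sigma_0\gamma\delta}\Big).$$

*(iii) Suppose $F$ is $\mu_F$-strongly convex. Fix $a=0$ and let $b$ be uniform on an axis-parallel cube of side $\gamma$ inside $\{\|b\|_\infty\le\sigma_0/2\}$. Then the conclusion of (ii) holds with $\kappa=O(J^3/(\sigma_0\gamma\delta)+1/\mu_F)$, independently of $n$.*

By Theorems 1 and 2, criterion (1) can be met with a number of samples proportional to $1/\epsilon$ for almost every perturbation of every instance.

### E. Lower Bounds

Take $\mathcal X=[0,1]$ and $J=1$. Let the outer functions be the two coordinate projections, and let

$$c(x;\xi)=\big(x^p/p-ax,\ \ \mu-x+\xi\big),\qquad\xi\sim\mathcal N(0,1),\tag{4}$$

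where $a\in[-\frac12,0]$ and the level $\mu\in[0,\frac12]$ is unknown. These problems have Slater margin at least $1/2$ and satisfy A1–A6 after rescaling by an absolute constant.

**Theorem 3 (Optimality).** *Let $\hat x_T\in[0,1]$ be the output of any randomized method after at most $T$ calls on (4).*

*(i) Let $1<p\le2$, $a=0$ and $T\ge4$. The instance $\mu=0$ is $(2,p)$-regular. If the method has zero violation for every $\mu$, then on this instance*

$$\mathbb EF(\hat x_T)-F^\star\ge\frac1p\Big(\frac{p-1}{eT}\Big)^{p/2}.$$

*(ii) Let $p=2$ and fix $a$. For almost every $\mu$, both of the following are impossible:*

- *zero violation for all large $T$, with expected gap at most $o(1/T)$;*
- *$\mathbb E[L_1(\hat x_T)]_+=o(T^{-1/2})$, with expected gap at most $o(T^{-1/2})$.*

Part (i) matches the dependence on $T$ in Theorem 1(c), and that in Theorem 1(d) up to logarithms. Taking $p$ close to $1$ shows that no exponent better than $1/2$ holds for all instances.

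## IV. Conclusion

Zero expected violation in $(\mathcal P)$ can be enforced with a margin of order $1/T$. With this margin, the rate is governed by the smoothness of the optimal value under perturbations. The resulting sample complexity is of order $1/\epsilon$ for almost every problem and remains of order $1/\epsilon^2$ in the worst case. We have not optimized the dependence on $n$, $J$ and $\sigma_0$, and we do not know whether the logarithms in Theorem 1(d) are necessary.

## Appendix A. Preliminary Results

**Lemma 1.** *For fixed $z,x,w,y$, we have $\mathbb ED_j^2\le\|x-z\|^2$ and*

$$\big|\mathbb ED_j-(L_j(x)-L_j(z))\big|\le\|x-z\|\big(\|w-\bar c(z)\|+\|y-\bar c(x)\|\big).\tag{5}$$

*The mean squared $\ell_\infty$ errors of $\mathrm{Diff}(z,x,N)$ and $\mathrm{Value}(x,N)$ are $O(\|x-z\|^2J/N)$ and $O(J/N)$, respectively. Each coordinate of $\mathrm{Value}(x,N)$ has bias at most $1/(2N)$ in absolute value.*

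*Proof.* The two factors of $D_j$ are independent, which gives the second moment bound. By (2),

$$\mathbb ED_j=\Big\langle\int_0^1\nabla\bar\ell_j(w+u(y-w))\,du,\ \bar c(x)-\bar c(z)\Big\rangle .$$

At $w=\bar c(z)$ and $y=\bar c(x)$, this equals $L_j(x)-L_j(z)$. Lipschitz continuity of $\nabla\bar\ell_j$ gives (5). In Diff, $w$ and $y$ have mean squared error at most $1/N$. Each coordinate of the output therefore has mean squared error $O(\|x-z\|^2/N)$.

For Value, $\mathbb E|\bar\ell_j(y)-L_j(x)|^2\le1/N$. By A5, A6 and Minkowski's inequality, $\mathbb E[\ell_j(y;\psi)^2\mid y]\le(1+\|y-\bar c(x)\|)^2$. Thus each coordinate has mean squared error $O(1/N)$. Summing over coordinates gives both $\ell_\infty$ bounds.

Finally, $\mathbb Ey=\bar c(x)$, so the linear term in Taylor's formula has mean zero. Hence $|\mathbb E\bar\ell_j(y)-L_j(x)|\le\frac12\mathbb E\|y-\bar c(x)\|^2\le1/(2N)$. ∎

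Define $\tilde V(a,b)=\min_{x\in\mathcal X}\{\Phi_b(x)-\langle a,x\rangle\}$. Both $\Phi_b(x)$ and $\tilde V(a,b)$ are $\rho$-Lipschitz in $b$ for the $\ell_\infty$ norm.

**Lemma 2.** *If $\|a\|\le1$ and $\|b\|_\infty\le\sigma_0/2$, then $\tilde V(a,b)=V(a,b)$ and*

$$\nu_b(x)\le\tfrac{\sigma_0}2\big(\Phi_b(x)-\tilde V(0,b)\big).\tag{6}$$

*If $(\mathcal P)$ is $(\kappa,p)$-regular, then for every $s>0$, all $a,b$ with $\|a\|,\|b\|_\infty\le s$, and all $x\in\mathcal X$,*

$$\big|\tilde V(a,b)-F^\star+\langle a,x^\star\rangle+\langle\lambda^\star,b\rangle\big|\le\bar\kappa s^p,\tag{7}$$

$$s\|x-x^\star\|\le\Phi_b(x)-\tilde V(0,b)+2\bar\kappa s^p.\tag{8}$$

*Proof.* Write $\nu=\nu_b(x)$. Moving $x$ toward $\tilde x$ by the fraction $\nu/(\nu+\sigma_0/2)$ gives a point with $L\le b$, at distance at most $2\nu/\sigma_0$ from $x$. Hence

$$F(x)-\langle a,x\rangle\ge V(a,b)-2(1+\|a\|)\nu/\sigma_0 .$$

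This proves $\tilde V\ge V$, and the reverse inequality is immediate. Taking $a=0$ gives (6).

For $s\le\sigma_0/2$, (7) follows from (3). For larger $s$, its left side is at most $(1+\rho+1/\sigma_0)s\le6s/\sigma_0\le12s^p/\sigma_0^2$.

For (8), assume $x\ne x^\star$ and take $a=s(x-x^\star)/\|x-x^\star\|$. Combine $\tilde V(a,b)\le\Phi_b(x)-\langle a,x\rangle$ with (7) at $(a,b)$ and at $(0,b)$. ∎

## Appendix B. Intermediate Results

The next three lemmas analyze Local, Stage and Solve in turn.

**Lemma 3.** *With $b=L(z)-q$, the output of $\mathrm{Local}(z,R,q,N)$ satisfies*

$$\mathbb E\Phi_b(x_N)-\min_A\Phi_b=O\big(\rho R\sqrt{J/N}\big).$$

*Proof.* Put $\varphi_j=\tilde L_j-\tilde L_j(z)+o_j$. With the original offsets, $\Phi_b=F(z)+(1+\rho)\max_j\varphi_j$. Subtracting the largest offset changes this only by a constant. Afterwards $\max_j\varphi_j\ge-R$ on $A$, while an index with $o_j\le-2R$ has $\varphi_j\le-R$. Truncating at $-2R$ therefore leaves the maximum unchanged on $A$. It suffices to bound the gap of $\max_j\varphi_j$ by $O(R\sqrt{J/N})$. The functions $\tilde\ell_j$ inherit A3, A5 and the bounds on $D_j$ in Lemma 1.

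*Tracking.* We have $(t-1)(x_t-x_{t-1})=u_t-x_t$. By (2), the sequence $t(y_t-\bar c(x_t))$ is a martingale with increments

$$(t-1)\big[\delta c(x_{t-1},x_t)-\bar c(x_t)+\bar c(x_{t-1})\big]+\big[c(x_t;\xi)-\bar c(x_t)\big].$$

Each increment has second moment at most $2$. Thus

$$\mathbb E\|y_t-\bar c(x_t)\|^2\le2/t,\qquad\mathbb E\|w_t-\bar c(z)\|^2\le1/t.\tag{9}$$

*Reduction to regret.* Define

$$p_{j,t}=\nabla\bar c(x_t)\,\mathbb E_\psi\nabla\tilde\ell_j(\bar c(x_t);\psi),\qquad M_{j,t}=\varphi_j(x_t)+\langle p_{j,t},u_t-x_t\rangle.$$

Since $p_{j,t}$ is a subgradient of $\varphi_j$ at $x_t$, for every $x\in A$ we have

$$t\varphi_j(x_t)-(t-1)\varphi_j(x_{t-1})\le M_{j,t}\le\varphi_j(x)+\langle p_{j,t},u_t-x\rangle .$$

Summing over $t$ gives

$$N\Big(\max_j\varphi_j(x_N)-\min_A\max_j\varphi_j\Big)\le\max_{\pi\in\Sigma}\sum_t\langle M_t,\pi-\pi_t\rangle+\max_{x\in A}\sum_t\Big\langle\sum_j\pi_{j,t}p_{j,t},u_t-x\Big\rangle.\tag{10}$$

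*Regret.* Consider projected steps $v_{t+1}=\Pi(v_t-\frac{\Delta}{\Gamma\sqrt N}G_t)$ on a convex set of diameter $O(\Delta)$. Suppose that $\mathbb E\|G_t\|^2=O(\Gamma^2)$. Let $\bar G_t$ be the conditional mean of $G_t$ given the past, and suppose that $\mathbb E\|\bar G_t-P_t\|=O(\Gamma/\sqrt t)$. Then

$$\mathbb E\max_v\sum_t\langle P_t,v_t-v\rangle=O(\Delta\Gamma\sqrt N).$$

To see this, split $P_t=G_t+(\bar G_t-G_t)+(P_t-\bar G_t)$. The first part is bounded by the usual telescoping of squared distances. In the second, write $v_t-v=(v_t-v_1)+(v_1-v)$. One resulting term has mean zero, and the other is at most $O(\Delta)\|\sum_t(\bar G_t-G_t)\|$. The third part is bounded using $\sum_{t\le N}t^{-1/2}\le2\sqrt N$.

We apply this with $w_t$ and $y_t$ included in the past. By (5) and (9), the vector $d_{j,t}$ has second moment at most $1$ and root mean squared bias $O(t^{-1/2})$ relative to $p_{j,t}$. Likewise, $Q_{j,t}$ has second moment $O(R^2)$ and root mean squared bias $O(Rt^{-1/2})$ relative to $M_{j,t}$. Take $(\Delta,\Gamma)=(R,1)$ for $u_t$ and $(1,R\sqrt J)$ for $\pi_t$. The right side of (10) then has expectation $O(R\sqrt{JN})$. ∎

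**Lemma 4.** *Let $(z',q')=\mathrm{Stage}(z,R,q,N)$, $b=L(z)-q$ and $b'=L(z')-q'$. There is a random variable $e\ge0$ with*

$$\Phi_b(z')\le\min_A\Phi_b+\rho e,\qquad\|b'-b\|_\infty\le e,\qquad(\mathbb Ee^3)^{1/3}=O\big(R\sqrt{J/N}\big).$$

*Proof.* Let $\rho e'$ be the smallest of the four candidates' gaps on $A$. Let $e''$ be the largest $\ell_\infty$ error among their estimates $\hat\Delta$. The selected candidate has gap at most $\rho e'+2(1+\rho)e''$, and $\|b'-b\|_\infty\le e''$. So the first two claims hold with $e=e'+4e''$.

Put $\chi=R\sqrt{J/N}$. Lemma 3, Markov's inequality and independence give $\mathbb P(e'>u\chi)=O(u^{-4})$. If a median of three has error above $u\chi$, then at least two of the three estimates do. Lemma 1 and Chebyshev's inequality therefore give $\mathbb P(e''>u\chi)=O(u^{-4})$. Integrating these tails bounds the third moment. ∎

**Lemma 5.** *Let $\|b\|_\infty\le\sigma_0/2$, $\eta=\sqrt{J/N}$, $(x,r)=\mathrm{Solve}(b,N)$ and $\bar b=L(x)+r$. The routine makes $O(N)$ calls, and*

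$$\mathbb E\|\bar b-b\|_\infty^2=O(\eta^2),\qquad\mathbb E\Phi_b(x)-\tilde V(0,b)=O(\rho\eta).\tag{11}$$

*If $(\mathcal P)$ is $(\kappa,p)$-regular, there is a random variable $s>0$ such that*

$$F(x)-F^\star+\langle\lambda^\star,\bar b\rangle\le9\bar\kappa s^p,\qquad\|x-x^\star\|\le10\bar\kappa s^{p-1},\tag{12}$$

$$\mathbb Es^2=O\big(\rho^2\Lambda(\eta^2+\|b\|_\infty^2)\big).\tag{13}$$

*Here $\Lambda=\log^3(2N)$ if $p<2$, and $\Lambda=\log^3\bar\kappa$ if $p=2$.*

*Proof.* The number of calls is $O(N+\sum_l\lceil N/m_l^2\rceil)=O(N)$.

*Step 1: the errors.* Put $b^l=L(z_l)-q_l$. Let $e_l$ be the variable of Lemma 4 for stage $l$, and let $e_{-1}=\|b^0-b\|_\infty$. Then $(\mathbb Ee_l^3)^{1/3}=O(\eta R_lm_l)$ for $l\ge0$. The median argument of Lemma 4 also gives $(\mathbb Ee_{-1}^3)^{1/3}=O(\eta)$.

Let $\tau_l=I-l+1$ and

$$W=1+\frac1\eta\sum_{l=-1}^Ie_l+\max_{0\le l\le I}\frac{e_l}{\eta R_l\tau_l^{3/2}}.$$

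We claim that $\mathbb EW^3=O(1)$. For the sum, use Minkowski's inequality and $\sum_l2^{-l}(l+1)<\infty$. For the maximum, use $m_l\le\tau_l$ and $\sum_l\tau_l^{-3/2}=O(1)$. By construction,

$$\|b^l-b\|_\infty\le\eta W\quad(0\le l\le I+1),\qquad e_l\le\eta WR_l\tau_l^{3/2}\quad(0\le l\le I).\tag{14}$$

*Step 2: the worst case.* Define the gaps

$$G_l=\Phi_{b^l}(z_l)-\tilde V(0,b^l),\qquad \Gamma_l=\min_{\mathcal X\cap B(z_l,R_l)}\Phi_{b^l}-\tilde V(0,b^l).$$

Lemma 4 and Lipschitz continuity in the level give

$$\Gamma_0=0,\qquad0\le\Gamma_l\le G_l,\qquad G_{l+1}\le\Gamma_l+3\rho e_l.\tag{15}$$

Hence $G_{I+1}\le3\rho\eta W$, and $\Phi_b(x)-\tilde V(0,b)\le5\rho\eta W$. By (6), $\nu_b(x)\le10\eta W$, so $\|[q_{I+1}]_+\|_\infty\le11\eta W$. Since

$$\bar b=b^{I+1}+[q_{I+1}]_+,\tag{16}$$

we obtain $\|\bar b-b\|_\infty\le12\eta W$. This proves (11).

*Step 3: adaptation.* Let $i\le I$ be the last index with $\Gamma_i=0$, and set

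$$s=\|b\|_\infty+12\rho\eta W\tau_i^{3/2}.$$

Then $s\ge\|b^l\|_\infty$ for every $l$. From (14) and (15),

$$G_{i+1}\le R_is/4,\qquad G_{I+1}\le3\rho\sum_{l\ge i}e_l\le R_is/2.$$

We claim that

$$R_is\le16\bar\kappa s^p.\tag{17}$$

If $i=I$, then $R_i\le\min\{1,s\}$, which gives (17). If $i<I$, let $x'$ minimize $\Phi_{b^{i+1}}$ on $\mathcal X$. Since $\Gamma_{i+1}>0$, the point $x'$ lies outside $B(z_{i+1},R_i/2)$. Applying (8) to $z_{i+1}$ and to $x'$ gives

$$R_is/2<s\|z_{i+1}-x'\|\le R_is/4+4\bar\kappa s^p,$$

which proves (17).

Thus $G_{I+1}\le8\bar\kappa s^p$. By (16), the bound $\|\lambda^\star\|_1\le\rho$, and (7),

$$F(x)+\langle\lambda^\star,\bar b\rangle\le\Phi_{b^{I+1}}(x)+\langle\lambda^\star,b^{I+1}\rangle\le F^\star+G_{I+1}+\bar\kappa s^p .$$

This is the first part of (12). The second follows from (8).

*Step 4: the size of $s$.* The bound $\tau_i\le I+1=O(\log(2N))$ proves (13) for $p<2$.

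Let $p=2$ and $\chi=\|b\|_\infty/\eta$. If $I=0$, then $\tau_i=1$. Otherwise $R_I>\eta/2$, so $R_i>2^{\tau_i-2}\eta$, and (17) yields

$$2^{\tau_i}\le768\,\bar\kappa\rho W(1+\chi)\,\tau_i^{3/2}.$$

Since $\rho\le\bar\kappa$, in both cases $\tau_i=O(\log\bar\kappa+\log W+\log(1+\chi))$. Therefore $\tau_i^3=O(\log^3\bar\kappa+W+\chi)$. Using $\mathbb EW^3=O(1)$, we get

$$\mathbb Es^2=O\big(\|b\|_\infty^2+\rho^2\eta^2(\log^3\bar\kappa+\chi)\big).$$

As $\eta^2\chi\le\eta^2+\|b\|_\infty^2$, this proves (13). ∎

## Appendix C. Proof of Theorem 1

The number of calls is $O(\sum_kN_k)=O(N)$, which fixes $c_1$. Put $\eta^2=J/N$ and $\eta_k^2=J/N_k\le(3/2)^k\eta^2$. Then

$$\sum_k2^{-k}\eta_k^2\le4\eta^2.\tag{18}$$

Assume for now that $0\le\theta\le\min\{\eta,\sigma_0/2\}$, and let $\bar b_k=L(x_k)+r_k$. Lemma 1 and (11), applied conditionally in each round, give

$$\mathbb E\|b^+_{k+1}\|_\infty^2=O(\eta_k^2),\qquad\mathbb E\|b_k\|_\infty^2=O\big((3/2)^k\eta^2\big).\tag{19}$$

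These constants do not depend on $\theta$.

*Zero violation.* By the bias bound in Lemma 1,

$$\mathbb E\bar b_k=\mathbb Eb_k-\tfrac12\mathbb Eb^+_{k+1}+\beta_k,\qquad\|\beta_k\|_\infty\le\tfrac1{2N_k}.$$

Multiplying by $2^{-k}$ and summing gives

$$\sum_{k=0}^K2^{-k}\mathbb E\bar b_k=-\theta\mathbf 1+\sum_{k=1}^K2^{-k}\mathbb E(b_k-b_k^+)-2^{-K-1}\mathbb Eb^+_{K+1}+\sum_{k=0}^K2^{-k}\beta_k .$$

We bound the last three terms in the $\ell_\infty$ norm.

- Clipping moves a number $u$ by $[|u|-\sigma_0/2]_+\le u^2/(2\sigma_0)$. By (18) and (19), the first of these terms is $O(\eta^2/\sigma_0)$.
- The second is $O(\sqrt J/N)=O(\eta^2)$, because $2^{-K}\le1/N$ and $\eta_K\le\sqrt J$.
- The third is $O(\eta^2)$ by (18).

Their total is at most $c_0\eta^2/\sigma_0$ for an absolute constant $c_0\ge1$. We take $\theta$ equal to this bound. Choose $c_2$ so large that $\eta\le\sigma_0/(2c_0)$. Then $\theta\le\min\{\eta,\sigma_0/2\}$, as assumed. We have shown that

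$$-2\theta\mathbf 1\le\sum_{k=0}^K2^{-k}\mathbb E\bar b_k\le0.\tag{20}$$

Since $L(x_k)\le\bar b_k$, convexity gives (a).

*Worst case.* By (11), (19) and Lipschitz continuity in the level,

$$\mathbb E\Phi_0(x_k)-F^\star\le O(\rho\eta_k)+2\rho\,\mathbb E\|b_k\|_\infty=O\big(\rho\eta(3/2)^{k/2}\big).$$

Convexity gives $\mathbb E\Phi_0(\hat x)-F^\star=O(\rho\eta)$. Inequality (6) then gives $\mathbb E\nu_0(\hat x)=O(\eta)$. Since $|F-F^\star|\le\Phi_0-F^\star+\rho\nu_0$, part (b) follows.

*Regular problems.* Let $s_k$ be the variable of Lemma 5 in round $k$. By (13) and (19),

$$\mathbb Es_k^2=O\big(\rho^2\Lambda\eta^2(3/2)^k\big),$$

where $\Lambda$ is evaluated at $N\ge N_k$. Convexity, (12), (20) and Jensen's inequality yield

$$\mathbb EF(\hat x)-F^\star\le9\bar\kappa\sum_k2^{-k}(\mathbb Es_k^2)^{p/2}+2\theta\|\lambda^\star\|_1=O\big(\bar\kappa(\rho^2\Lambda\eta^2)^{p/2}\big)+O(\rho^2\eta^2).$$

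The last term is absorbed because $\rho\eta=O(1)$. This proves (d) and the first bound in (c). For $p=2$, (12) also gives $\mathbb E\|\hat x-x^\star\|^2\le100\bar\kappa^2\sum_k2^{-k}\mathbb Es_k^2$, which is the second bound in (c). ∎

## Appendix D. Proof of Theorem 2

We use two classical facts. If $\varphi:\mathbb R^2\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then

$$S=\partial_1(-\varphi)\times\partial_2\varphi$$

is maximal monotone [19]. For such an $S$ and any $\tau>0$, the map $(\mathrm{Id}+S/\tau)^{-1}$ is everywhere defined, single-valued and $1$-Lipschitz [20].

Call $v\in\mathbb R^2$ *$t$-bad* if there are $v'\ne v$, $z\in S(v)$ and $z'\in S(v')$ with $\|z-z'\|>t\|v-v'\|$.

**Lemma 6.** *If all values of $S$ have norm at most $\Delta$, then the $t$-bad points occupy a fraction $O(\Delta/(\gamma t))$ of any square of side $\gamma$.*

*Proof.* We may assume $\Delta/t\le\gamma$. Put $\tau=t/(4\pi)$ and $P=(\mathrm{Id}+S/\tau)^{-1}$. The map $P$ is onto, has convex fibers $v+S(v)/\tau$, and moves each point by at most $\Delta/\tau$. A $1$-Lipschitz map does not increase area. Thus

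$$\omega(E)=|P^{-1}(E)|-|E|$$

is nonnegative and additive on bounded Borel sets.

Let $v$ be bad, with witnesses $v',z,z'$, and put $r=\|v-v'\|<2\Delta/t$. By monotonicity, the points $y=v+z/\tau$ and $y'=v'+z'/\tau$ satisfy $\|y-y'\|\ge\|z-z'\|/\tau>4\pi r$.

Both points lie in the compact set $C=P^{-1}([v,v'])$. This set is connected, because it maps continuously onto a segment with connected fibers. Every line perpendicular to $[y,y']$ through a point of that segment therefore meets $C$. Consequently, the $r$-neighborhood of $C$ has area at least $2r\cdot4\pi r=2|B(v,2r)|$. This neighborhood lies in $P^{-1}(B(v,2r))$, so

$$\omega(B(v,2r))\ge|B(v,2r)|.$$

By Vitali's covering lemma, the bad points of the square are covered by the fivefold dilates of a disjoint family of such balls. These balls lie in the concentric square $Q'$ of side $\gamma'=\gamma+8\Delta/t$. The bad area is therefore at most

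$$25\,\omega(Q')\le25\big((\gamma'+2\Delta/\tau)^2-\gamma'^2\big)=O(\gamma\Delta/t).\qquad∎$$

*Proof of (ii).* In this appendix, define $\tilde V$ with penalty $9/\sigma_0$:

$$\tilde V(a,b)=\min_{x\in\mathcal X}\ \max_{\lambda\ge0,\ \|\lambda\|_1\le9/\sigma_0}\{F(x)-\langle a,x\rangle+\langle\lambda,L(x)-b\rangle\}.$$

The argument of Lemma 2, with margin $\sigma_0/4$, gives $\tilde V=V$ for $\|a\|\le5/4$ and $\|b\|_\infty\le3\sigma_0/4$. This region contains every point needed to verify (3) for the perturbed problem.

The function $\tilde V$ is concave in $a$ and convex in $b$. Any saddle point $(x,\lambda)$ of the displayed game satisfies $x\in\partial_a(-\tilde V)$ and $-\lambda\in\partial_b\tilde V$.

Apply Lemma 6 to each slice of $\tilde V$ in two coordinates $(a_i,b_j)$, with $\Delta=10/\sigma_0$. The set of points that are bad in their $(i,j)$ slice is a projection of a $\sigma$-compact set and so is measurable. By Fubini's theorem and a union bound, there is

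$$t=O\big(nJ/(\sigma_0\gamma\delta)\big)$$

such that, with probability at least $1-\delta$, the point $(a,b)$ is $t$-bad in none of its $nJ$ slices.

Fix such a point and a saddle point $(x^\star,\lambda^\star)$ of $\mathcal P(a,b)$. Since $\|\lambda^\star\|_1\le4/\sigma_0$, it is also a saddle point of the game. Define

$$\mathcal R(u,v)=\tilde V(a+u,b+v)-\tilde V(a,b)+\langle u,x^\star\rangle+\langle\lambda^\star,v\rangle .$$

By continuity, it suffices to bound $\mathcal R$ for $u\ne0$ and $v\ne0$.

Convexity in $v$ gives $\mathcal R(u,v)\le\mathcal R(u,v')$ for some vertex $v'=\pm\|v\|_1\mathbf e_j$ of the $\ell_1$ ball. Let $(x',\lambda')$ be a saddle point of the game at $(a,b+v')$. This parameter lies in the $(i,j)$ slice for every $i$. Hence $\|x'-x^\star\|_\infty\le t\|v\|_1$ and $|\lambda'_j-\lambda^\star_j|\le t\|v\|_1$. The subgradient inequalities at $(a,b+v')$ give

$$\mathcal R(u,v')\le\langle\lambda^\star-\lambda',v'\rangle+\langle u,x^\star-x'\rangle\le t\|v\|_1(\|u\|_1+\|v\|_1).$$

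Similarly, concavity in $u$ gives $\mathcal R(u,v)\ge\mathcal R(u',v)$ for some $u'=\pm\|u\|_1\mathbf e_i$. A saddle point $(x'',\lambda'')$ at $(a+u',b)$ gives

$$\mathcal R(u',v)\ge\langle u',x^\star-x''\rangle+\langle\lambda^\star-\lambda'',v\rangle\ge-t\|u\|_1(\|u\|_1+\|v\|_1).$$

For $\|u\|,\|v\|_\infty\le s$, it follows that $|\mathcal R(u,v)|\le t(\sqrt n+J)^2s^2$. This proves (ii).

*Proof of (i).* The strictly feasible parameters form an open set. Take any one of them as the base problem, rescale, and let $\delta\to0$ in (ii). This proves the claim in a neighborhood of that parameter. Finiteness of $\kappa$ is unaffected by rescaling or by the choice of a valid Slater margin, since the remainder in (3) is bounded. A countable cover completes the proof.

*Proof of (iii).* Apply Lemma 6 to the slices of $\tilde V(0,\cdot)$ in a single coordinate $b_j$, viewed as constant in a dummy first coordinate. Take $t=O(J/(\sigma_0\gamma\delta))$. The upper bound above, with $u=0$, shows that with probability at least $1-\delta$ we have $\mathcal R(0,v)\le t\|v\|_1^2$ for all $v$.

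Let $\|u\|,\|v\|_\infty\le s\le\sigma_0/4$. Strong convexity of the Lagrangian implies that every $x\in\mathcal X$ with $L(x)\le b+v$ satisfies

$$F(x)-V(0,b)+\langle\lambda^\star,v\rangle\ge\tfrac{\mu_F}2\|x-x^\star\|^2 .$$

Also $|\langle u,x-x^\star\rangle|\le\frac{\mu_F}2\|x-x^\star\|^2+\frac{s^2}{2\mu_F}$. Applying these inequalities to a solution of $\mathcal P(u,b+v)$, and then to a solution of $\mathcal P(0,b+v)$, gives

$$-\frac{s^2}{2\mu_F}\le\mathcal R(u,v)\le2\mathcal R(0,v)+\frac{s^2}{2\mu_F}\le\Big(2tJ^2+\frac1{2\mu_F}\Big)s^2.\qquad∎$$

## Appendix E. Proof of Theorem 3

For fixed $a$ and $p$, each call on (4) reveals at most one $\mathcal N(\mu,1)$ observation. Thus $\hat x_T$ is a randomized function of $T$ such observations.

*(i)* At $a=\mu=0$, take $x^\star=\lambda^\star=0$. Let $p'=p/(p-1)\ge2$, and consider a perturbation of size at most $s\le1/2$. The point $x=s$ is feasible and has value at most $2s^p$. Young's inequality bounds the optimal value below by $-s^{p'}/p'\ge-s^p$. The instance is therefore $(2,p)$-regular.

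Let $\mu=\sqrt{(p-1)/T}\le1/2$, and let $Z$ be the likelihood ratio of the observations under $\mu$ relative to $0$. Then

$$(\mathbb E_0Z^{p'})^{1/p'}=\exp\big((p'-1)T\mu^2/2\big)=\sqrt e.$$

Zero violation under $\mu$ and Hölder's inequality give

$$\mu\le\mathbb E_\mu\hat x_T=\mathbb E_0[Z\hat x_T]\le\sqrt e\,(\mathbb E_0\hat x_T^p)^{1/p}.$$

The expected gap at level $0$ is $\mathbb E_0\hat x_T^p/p$, which proves (i).

*(ii)* Put $r_T(\mu)=\mathbb E_\mu|\hat x_T-\mu|$. By Pinsker's inequality, levels at distance $T^{-1/2}$ give laws at total variation distance at most $1/2$. The triangle inequality then gives

$$r_T(\mu)+r_T(\mu+T^{-1/2})\ge\frac1{2\sqrt T}.$$

For any $T_0$, consider the measurable set

$$\{\mu:\ r_T(\mu)<1/(4\sqrt T)\text{ for all }T\ge T_0\}.$$

It contains no two points at distance $T^{-1/2}$ with $T\ge T_0$. By Steinhaus's theorem, the difference set of a set of positive measure contains an interval around zero. The set above is therefore null. Hence $\limsup_T\sqrt T\,r_T(\mu)\ge1/4$ for almost every $\mu$.

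For $p=2$ and $\mu>0$, the solution is $x^\star=\mu$, and

$$\mathbb EF(\hat x_T)-F^\star=\tfrac12\mathbb E(\hat x_T-\mu)^2+(\mu-a)\,\mathbb E(\hat x_T-\mu).$$

Under zero violation, this is at least $r_T(\mu)^2/2$, which excludes the first alternative. The same identity gives

$$r_T(\mu)=\mathbb E(\hat x_T-\mu)+2\mathbb E[\mu-\hat x_T]_+\le\frac{\mathbb EF(\hat x_T)-F^\star}{\mu-a}+2\,\mathbb E[L_1(\hat x_T)]_+,$$

which excludes the second. ∎
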